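# How Far Can a Lossless Relaxation Tunnel? Sharp Energy-Barrier Bounds for Arbitrary-Order Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The multilinear relaxation of a Markov random field has the same minimum as the discrete energy. We ask whether it also has the same barriers. Let $D$ be the lowest energy ceiling under which two assignments can be joined by single-variable changes. Let $R\le D$ be the lowest ceiling for a continuous path in the relaxation, which also governs connectivity in every residual neural lifting. We show that some optimal continuous path randomizes only one clique of variables at a time, over two labels each. The gap $D-R$ never exceeds the largest total interaction strength at one variable, whatever the size of the model. It is at most one coupling on triangle-free graphs, and with high probability it is $O(\log^2 n/\sqrt n)$ in the Sherrington–Kirkpatrick model. For nonnegative factors of order $k$, the worst-case ratio $D/R$ is $(1+o(1))\sqrt{\pi k/2}$ as $k\to\infty$, over all numbers of variables and labels. For pairwise models it is exactly $2$.

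## 1 Introduction

Consider an energy $E(x)$ on $n$ finite-valued variables, written as a sum of factors. A local search for its minimizer, the MAP assignment, must often climb before it can descend. The heights of these climbs determine how slowly simulated annealing must cool (Hajek, 1988) and how slowly low-temperature sampling mixes (Holley & Stroock, 1988).

Continuous solvers move through product distributions instead, and minimize the expected energy $F$. This relaxation is exact in value, since every point rounds to an assignment that is no worse (Lê-Huu & Paragios, 2018). ReMAP (Wang et al., 2024) optimizes $F$ through free logits plus a graph neural network. Its authors prove that the lifted sublevel sets are products of the free-logit sublevel sets with the network's parameter space. They conclude that the network opens no low-energy tunnel.

That theorem compares two continuous landscapes. It leaves open the comparison with the discrete one: **how far below a discrete barrier can the relaxation itself tunnel?** Rounding each point of a path does not answer this, because nearby points can round to distant assignments. Rounding at random typically causes energy fluctuations of order $\sqrt n$.

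We give four results, all valid for any numbers of variables and labels.

- **Structure.** Every relaxed barrier is attained by a path whose fractional variables always form a clique and use two labels each.
- **Additive gap.** Every continuous path can be replaced by a discrete walk, at a cost bounded by the interactions of a single variable.
- **Worst-case ratio.** For nonnegative factors of order $k$, the relaxation lowers barriers by a factor of at most $(1+o(1))\sqrt{\pi k/2}$. The constant is sharp.
- **Heights above the optimum.** With energies measured from the MAP value, the same sharp bound holds with $k$ the clique number. On arbitrary graphs the worst ratio is $2$ for pairwise factors and $O(k)$ for order $k$.

**Related work.** Appendix A discusses earlier work on reconfiguration and isoperimetry, and credits the techniques we borrow.

## 2 Preliminaries

**Markov random field.** Let $\mathcal X=\prod_{i=1}^n\mathcal X_i$ be finite and let $E(x)=\sum_C\theta_C(x_C)$, with real-valued factors. The model has *order at most $k$* if every scope satisfies $|C|\le k$. Its graph $G$ joins two variables when they share a factor. Write
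$$E_\star=\min E,\qquad B=\sum_C\min\theta_C\le E_\star .$$
Two assignments are *adjacent* if they differ in at most one variable. A *line* is a set of assignments obtained by fixing all variables but one.

**Relaxation and lifting.** Let $\mathcal P$ be the product of the probability simplices on the $\mathcal X_i$. We identify its vertices with assignments. The function $F(p)=\mathbb E_{X\sim\prod_i p_i}E(X)$ is affine in each block $p_i$.

A *face* of $\mathcal P$ restricts each variable to a nonempty set of labels. A variable is *free* in the face if at least two labels remain. Every face is itself the relaxation of an MRF.

*Rounding* moves the blocks, one after another, along segments to a best label. It traces a path to an assignment along which $F$ does not increase. It can be carried out inside any face containing the starting point.

The residual lifting of Wang et al. has parameters $(u,v)$, logits $z=u+\rho_v(G)$, marginals $p_i=\operatorname{softmax}(z_i/\tau)$ and loss $L_\tau(u,v)=F(p)$. We assume only that $\tau>0$ and that $\rho$ is continuous on a path-connected parameter space.

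**Barriers.** For assignments $a$ and $b$, define
$$D(a,b)=\min_{a=x^0,\dots,x^N=b}\ \max_l E(x^l),\qquad R(a,b)=\min_{\gamma}\ \max_t F(\gamma(t)).$$
The first minimum is over walks of adjacent assignments, and the second is over continuous paths in $\mathcal P$ from $a$ to $b$. The second is attained, because nested compact connected sets have connected intersection and components of semialgebraic sets are path connected. We write $R_\Phi$ when paths are confined to a face $\Phi$.

Since $F$ is affine on edges,
$$\max\{E(a),E(b)\}\le R(a,b)\le D(a,b).$$
Concatenating walks gives $D(a,b)\le\max\{D(a,x),D(x,b)\}$. Inequalities written without arguments hold for all pairs.

## 3 Methodology

We round a path by pushing it into successively smaller faces. Each push is paid for by a problem in one or two variables.

### 3.1 Interaction strengths

For $i\ne j$, let
$$w_{ij}=\tfrac14\max\bigl|E(x)-E(x^i)-E(x^j)+E(x^{ij})\bigr|.$$
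The maximum is over $x$ and over replacement labels for $i$ and $j$. The superscripts indicate which replacements are made. Thus $w_{ij}=0$ unless $ij$ is an edge of $G$, and $w_{ij}=|J_{ij}|$ in an Ising model with $\pm1$ spins.

For a set $I$ of at least two variables, let $w(I)$ be the *smallest* $w_{ij}$ within $I$. Define
$$\Omega(I)=w(I)+\max_{i\in I}\Omega(I\setminus\{i\}),$$
with $\Omega(I)=0$ when $|I|\le1$. For the set of all variables this gives
$$\Omega=\max_{\text{orderings } i_1,\dots,i_n}\ \sum_{l=2}^n w(\{i_1,\dots,i_l\}).\tag{1}$$

### 3.2 Rounding a path

A *chain at level $c$* through a family of faces is a sequence of assignments in which each consecutive pair lies in some face $\Phi$ of the family and has $R_\Phi\le c$.

Let $U$ be a set of variables, and write $\mathcal P=\mathcal P_U\times\mathcal P_{-U}$. Fixing $y\in\mathcal P_{-U}$ leaves the conditional energy $x_U\mapsto F(x_U,y)$. Denote its barriers by $D^y$ and $R^y$.

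**Lemma 3.1 (Local-to-global rounding).** *Let $\varepsilon\ge0$, and suppose $D^y\le R^y+\varepsilon$ for every $y\in\mathcal P_{-U}$. Then any $a$ and $b$ are joined by a chain at level $R(a,b)+\varepsilon$ through faces $Q\times\mathcal P_{-U}$, where $Q$ is a vertex or an edge of $\mathcal P_U$.*

**Lemma 3.2 (One or two variables).** *The hypothesis of Lemma 3.1 holds with $\varepsilon=0$ if $|U|=1$. It holds with $\varepsilon=w_{ij}$ if $U=\{i,j\}$ and both variables are binary.*

## 4 Theory: Relaxed and Discrete Barriers

Appendix B contains the proofs. We first check that $R$ describes the lifted landscape.

**Proposition 4.1 (Components of the lifted loss).** *Let two parameter points have loss below $c$ and round to $a$ and $b$. They lie in the same path component of $\{L_\tau<c\}$ if and only if $R(a,b)<c$.*

**Tunnels lie in cliques.** A *clique face* is a face whose free variables have exactly two labels each and form a clique of $G$.

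**Theorem 4.2 (Clique reduction).** *Any $a$ and $b$ are joined by a chain at level $R(a,b)$ through clique faces.*

So a barrier is never lowered by mixing three labels, or by randomizing two nonadjacent variables at once. This holds even when the transition changes every variable of the model.

**The additive gap is local.** Let $\omega$ be the clique number of $G$.

**Theorem 4.3 (Additive bound).** *For every finite MRF,*
$$0\le D-R\le\Omega\le\min\Bigl\{\max_i\sum_{j\ne i}w_{ij},\ (\omega-1)\max_{i\ne j}w_{ij}\Bigr\}.$$

A single Ising edge has $D-R=\Omega$, so the coefficient of $\Omega$ is optimal (Section 5). With bounded degrees and bounded factors, the relaxation reproduces every barrier to within $O(1)$, including barriers of order $n$.

**The sharp ratio.** For $k\ge2$, put
$$T_k=\frac{k}{k-1}\Bigl(\sqrt{\pi k/2}+2\sqrt{\pi\log k}\Bigr)=(1+o(1))\sqrt{\pi k/2}.$$

**Theorem 4.4 (Tunneling factor).** *Let $k\ge2$.*

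*(i) If the model has order at most $k$, then $D-B\le T_k\,(R-B)$.*

*(ii) If $\omega\le k$, then $D-E_\star\le T_k\,(R-E_\star)$.*

*(iii) Neither statement holds with a constant smaller than $\sqrt{\pi\lfloor k/2\rfloor}$.*

For nonnegative factors we have $B\ge0$, so (i) gives $D\le T_kR$. The example behind (iii) has a single factor. Asymptotically, therefore, no network of overlapping order-$k$ factors tunnels better than one factor can.

Part (i) applies to every order-$k$ factorization of $E$, including the one that maximizes $B$. In a frustrated model this $B$ can still be far below $E_\star$. The next result covers that case without restricting the graph.

**Theorem 4.5 (Heights above the optimum).** *For every pairwise model,*
$$D-E_\star\le2\,(R-E_\star),$$
*and the constant $2$ is attained. For every model of order at most $k$,*
$$D-E_\star\le(8k+2)(R-E_\star).$$

**Consequences for lifted optimization.** These bounds constrain the incumbents that any continuous trajectory can produce.

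**Corollary 4.6 (Decoded incumbents).** *Suppose a continuous parameter trajectory keeps $L_\tau\le c$, as gradient flow started at loss $c$ does. In a model of order at most $k$, with $k\ge2$, any two assignments rounded from it satisfy*
$$D(a,b)\le\min\{c+\Omega,\ B+T_k(c-B)\}.$$

## 5 Examples

**Complete graphs.** Let $E=-J\sum_{i<j}\sigma_i\sigma_j$, with $J>0$ and $n$ even. Every walk between the two ground states visits total spin zero, where $E=nJ/2$. On the segment between them, $F\le0$. Hence $D-R\ge nJ/2$, while $\Omega=(n-1)J$. Theorem 4.3 is exact for $n=2$ and tight within a factor $2$ for all even $n$.

**Triangle-free graphs.** On grids, trees and dense bipartite graphs alike, $D-R\le\max w_{ij}$. If $E$ counts the monochromatic edges of a coloring, then $w_{ij}\le1/2$ and $D$ is an integer. On every triangle-free graph this energy therefore satisfies
$$D=\lceil R\rceil .$$

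**Constraint reconfiguration.** Let $E$ count violations among $m$ constraints on distinct pairs of variables, and let $a,b$ be solutions. On the segment from $a$ to $b$, each constraint fails with probability at most $2t(1-t)\le1/2$. Also $w_{ij}\le1/2$ and $\binom\omega2\le m$. Thus
$$D(a,b)\le \frac m2+\frac{\omega-1}{2}\le\frac m2+\sqrt{m/2}.$$

**Spin glasses.** In the Sherrington–Kirkpatrick model, $w_{ij}=|\xi_{ij}|/\sqrt n$ with independent standard Gaussians $\xi_{ij}$. Put $t_l=8\log n/(l-1)$. Since $\Pr(|\xi|>t)\le e^{-t/2}$, a given set $I$ of size $l$ has $w(I)>t_l/\sqrt n$ with probability at most $n^{-2l}$. By a union bound and (1), with probability at least $1-2n^{-2}$,
$$\max_{a,b}\,\bigl[D(a,b)-R(a,b)\bigr]\le\frac{8\log n\,(1+\log n)}{\sqrt n}.$$
All barriers agree up to $o(1)$, although the energies span a range of order $n$.

## 6 Conclusion

The multilinear relaxation does tunnel, and the amount is controlled by local quantities. Its lowest passes can be taken in cliques. Their additive advantage is bounded by the interactions at one variable, and their multiplicative advantage for nonnegative order-$k$ factors is at worst asymptotic to $\sqrt{\pi k/2}$. Combined with the lifting theorem of Wang et al., this relates the connectivity of the neural loss landscape to that of single-variable search.

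## A Related work

**Multilinear landscapes.** Lê-Huu & Paragios (2018) compare the discrete and relaxed minima. Wang et al. (2024) prove that finite critical points of a nonconstant objective are saddles, and Proposition 4.1 is a routine variant of their lifting theorem. Piliouras et al. (2026) prove a related saddle property for potential games. We know of no earlier general comparison between $D$ and $R$.

Theorem 4.2 has a familiar infinitesimal counterpart. A nondegenerate Hessian of index one cannot vanish on a two-dimensional subspace, which is the argument behind the inertia bound of Cvetković (1971). Our statement is global and needs no nondegeneracy.

**Reconfiguration.** The closest path-rounding result we know is that of Guruswami et al. They join two solutions of a 2-CSP by a walk violating at most $(1/2+o(1))m$ constraints. Their proof in effect rounds one straight segment by concentration, and it is efficient. Theorem 4.3 is an existence result. It applies to every path and every order, and its error does not grow with $m$ at bounded degree.

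**Isoperimetry.** For one factor on all $n$ variables, the constant $\sqrt{\pi n/2}$ is essentially that of vertex isoperimetry in Hamming graphs (Harper, 1999; 2003). The new content of Theorem 4.4 is that $n$ can be replaced by the factor order or the clique number with no asymptotic loss.

Durcik et al. (2026) and Han & Wang (2026) prove sharp isoperimetric and $L^1$ Poincaré inequalities for the uniform measure on the cube. Here the measure is dictated by the path and can be arbitrarily biased. Lemma B.1 handles this with a slack term that keeps the Gaussian constant.

**Borrowed techniques.** The square-root induction in Lemmas B.1 and B.2 is due to Bobkov (1997). Lemma B.2 is a version of the Margulis–Talagrand inequality (Margulis, 1974; Talagrand, 1993; Bobkov & Götze, 1999), proved here for completeness. Applying Markov's polynomial inequality to the noise operator is standard; see Eskenazis & Ivanisvili (2020). Step 1 of the pairwise proof adapts the nodal-domain argument of Davies et al. (2001).

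## B Proofs of Sections 3 and 4

### B.1 Proof of Lemma 3.1

Let $c=R(a,b)$, and order the variables with those of $U$ first. For an assignment $x$, let $Z_x$ be the set of $p$ with the following property: $F\le c$ at $p$ and at each point obtained by replacing the blocks of $p$ by those of $x$, one at a time in this order. By block affinity, $F\le c$ on the polygonal path through these points.

The finitely many sets $Z_x$ are closed, and rounding shows that they cover $\{F\le c\}$. Also $a\in Z_a$ and $b\in Z_b$. A connected subset of $\{F\le c\}$ contains $a$ and $b$, so some sequence of these sets leads from $Z_a$ to $Z_b$ with consecutive members intersecting. It therefore suffices to build a chain from $x$ to $x'$ when some $p$ lies in $Z_x\cap Z_{x'}$.

Put $y=p_{-U}$. The first $|U|$ segments of the two polygonal paths show that $R^y(x_U,x'_U)\le c$. By hypothesis there is a walk $x_U=s^0,\dots,s^r=x'_U$, with $r\ge1$, such that $F(s^l,y)\le c+\varepsilon$ for all $l$.

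Join each $(s^l,y)$ to an assignment $a^l$ inside $\{s^l\}\times\mathcal P_{-U}$, keeping $F\le c+\varepsilon$. For $0<l<r$, use rounding. For $l=0$ and $l=r$, use the rest of the polygonal paths, so that $a^0=x$ and $a^r=x'$. The path
$$a^{l-1}\to(s^{l-1},y)\to(s^l,y)\to a^l$$
lies in $[s^{l-1},s^l]\times\mathcal P_{-U}$ and has $F\le c+\varepsilon$. ∎

### B.2 Proof of Lemma 3.2

For adjacent assignments, both barriers equal the larger endpoint energy. This settles $|U|=1$ and leaves only opposite corners of a square, say $00$ and $11$.

Write $E_{st}$ for the conditional energies, and put $\delta=E_{00}+E_{11}-E_{01}-E_{10}$. This is an average of mixed differences of $E$, so $|\delta|\le4w_{ij}$. We have
$$D^y(00,11)=\max\{E_{00},E_{11},\min(E_{01},E_{10})\}.$$
Every continuous path from $00$ to $11$ meets the other diagonal, on which
$$F=tE_{10}+(1-t)E_{01}+t(1-t)\delta\ge\min(E_{01},E_{10})-w_{ij}.$$
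Together with $R^y\ge\max(E_{00},E_{11})$, this proves the claim. ∎

### B.3 Proof of Proposition 4.1 and Corollary 4.6

A parameter path induces a path of marginals with the same loss values. Attaching the two rounding paths gives a path from $a$ to $b$ with the same maximum. This proves the forward implication. With Theorems 4.3 and 4.4, it also proves the corollary.

Conversely, let $p,p'$ be the marginals of the two parameter points. If $R(a,b)<c$, some path $\gamma$ joins $p$ to $p'$ in $\{F<c\}$. For small $\varepsilon>0$, so does
$$p(t)=(1-\varepsilon)\gamma(t)+\varepsilon\bigl((1-t)p+tp'\bigr),$$
and all its coordinates are positive. Take $z_i(t)=\tau\log p_i(t)+\alpha_i(t)\mathbf 1$, with $\alpha_i$ affine and chosen to match the endpoint logits. Choose any path $v(t)$ between the network parameters and set $u(t)=z(t)-\rho_{v(t)}(G)$. ∎

### B.4 Proof of Theorem 4.2

We show by induction on $\dim\Phi$ that vertices $a,b$ of a face $\Phi$ are joined by a chain at level $R_\Phi(a,b)$ through clique faces. This is trivial if $\Phi$ is a clique face.

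Otherwise, either some variable $i$ has at least three labels, or all free variables are binary and two of them, $i$ and $j$, are nonadjacent. Apply Lemmas 3.1 and 3.2 inside $\Phi$, with $U=\{i\}$ or $U=\{i,j\}$ respectively. In both cases $\varepsilon=0$ and the resulting faces are proper faces of $\Phi$. The induction hypothesis applies to each link of the chain. ∎

### B.5 Proof of Theorem 4.3

The function $\Omega(I)$ is nondecreasing under inclusion. By Theorem 4.2, it suffices to prove
$$D(a,b)\le R_\Phi(a,b)+\Omega(I)$$
for a clique face $\Phi$ with free set $I$. This is clear when $|I|\le1$.

For larger $I$, choose $i,j\in I$ with $w_{ij}=w(I)$ and apply Lemmas 3.1 and 3.2. We obtain a chain at level $R_\Phi(a,b)+w(I)$ through clique faces with free sets $I'\subsetneq I$. By induction, each link has
$$D\le R_\Phi(a,b)+w(I)+\Omega(I')\le R_\Phi(a,b)+\Omega(I).$$
Concatenating the walks proves the claim.

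Finally, the $l$-th term of (1) is at most $w_{i_1i_l}$, and it vanishes for $l>\omega$. These facts give the two bounds on $\Omega$. ∎

### B.6 Proof of Theorem 4.4

**Lemma B.1 (A Bobkov inequality with slack).** *Let $\psi:[-1,1]\to[0,\infty)$ be concave and $C^2$, with $|\psi'|\le\lambda$ and $-\psi\psi''\le1$. Put $\Psi(y,e)=(\psi(y)-2\lambda e)_+$. Let $f,c_1,\dots,c_n:\mathcal X\to[-1,1]$ and $e,r_1,\dots,r_n:\mathcal X\to[0,\infty)$. Suppose that $c_i$ does not depend on $x_i$ and that $|f-c_i|\le r_i\le e$ for every $i$. Then, under every product measure,*
$$\Psi(\mathbb Ef,\mathbb Ee)\le\mathbb E\Bigl(\Psi(f,e)^2+\sum_ir_i^2\Bigr)^{1/2}.$$

*Proof.* First let $n=1$, so that $c=c_1$ is constant. Put
$$d=f-c,\qquad \ell=\psi(c)+\psi'(c)d-2\lambda e.$$
Concavity gives $\mathbb E\ell\ge\psi(\mathbb Ef)-2\lambda\mathbb Ee$. It is thus enough to show that $\ell^2\le\Psi(f,e)^2+d^2$ wherever $\ell>0$.

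By Taylor's theorem, $\psi(f)-2\lambda e=\ell-\delta$, where $\delta=-\psi''(\xi)d^2/2\ge0$ for some $\xi$ between $c$ and $f$. Since $e\ge|d|$,
$$\ell\le\psi(c)-\lambda|d|\le\psi(\xi).$$
Hence $2\ell\delta\le-\psi(\xi)\psi''(\xi)d^2\le d^2$. Convexity of $t\mapsto t_+^2$ now gives
$$\Psi(f,e)^2=(\ell-\delta)_+^2\ge\ell^2-2\ell\delta\ge\ell^2-d^2 .$$

For $n>1$, let a bar denote averaging over the first $n-1$ variables. Then $\bar c_n$ is constant and $|\bar f-\bar c_n|\le\bar r_n\le\bar e$. Put $S=(\Psi(f,e)^2+\sum_{i<n}r_i^2)^{1/2}$. The one-variable case, the induction hypothesis and convexity of the Euclidean norm give, in turn,
$$\Psi(\mathbb Ef,\mathbb Ee)\le\mathbb E\sqrt{\Psi(\bar f,\bar e)^2+\bar r_n^2}\le\mathbb E\sqrt{\bar S^2+\bar r_n^2}\le\mathbb E\sqrt{S^2+r_n^2}.\tag{2}$$
This completes the induction. ∎

**The profile.** Let $\varphi$ be the standard Gaussian density, $\lambda=\sqrt{2\log k}$ and $M=\int_{-\lambda}^\lambda\varphi\le1$. Define $\psi$ on $[-1,1]$ parametrically by
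$$y=\frac2M\int_0^\zeta\varphi,\qquad\psi(y)=\frac2M\bigl(\varphi(\zeta)-\varphi(\lambda)\bigr),\qquad|\zeta|\le\lambda .$$
Then $\psi'=-\zeta$ and $\psi''=-M/(2\varphi(\zeta))$, so $\psi$ satisfies the hypotheses of Lemma B.1. Moreover,
$$\psi(\pm1)=0,\qquad\psi(0)\ge\sqrt{2/\pi}\,(1-1/k).$$

**Part (i).** Subtract the minimum from each factor, so that $\theta_C\ge0$ and $B=0$. We may assume $D(a,b)>R(a,b)$ and rescale so that $D(a,b)=1$. Let $A$ be the set of assignments reachable from $a$ by walks in $\{E<1\}$. Then $a\in A$, $b\notin A$ and $E(b)<1$. Define
$$f=\begin{cases}(1-E)_+&\text{on }A,\\-(1-E)_+&\text{off }A.\end{cases}$$
Since $f(a)>0>f(b)$, an optimal continuous path contains a point $p$ with $\mathbb E_pf=0$. At this point $F(p)\le R(a,b)$.

On any line, the assignments with $E<1$ are pairwise adjacent, so either all or none of them lie in $A$. On a line in direction $i$ we can therefore write $f=s\,(1-E)_+$, with a sign $s$ depending only on the line. Set
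$$r_i=\sum_{C\ni i}\theta_C,\qquad c_i=s\,\bigl(1-(E-r_i)\bigr)_+ .$$
Then $c_i$ takes values in $[-1,1]$, does not depend on $x_i$, and satisfies $|f-c_i|\le r_i\le E$. The bound on the order gives
$$\sum_ir_i^2\le E\sum_ir_i=E\sum_C|C|\,\theta_C\le kE^2 .$$
Also $\psi(f)\le\lambda(1-|f|)\le\lambda E$, so $\Psi(f,E)=0$. Lemma B.1 with $e=E$ yields
$$\psi(0)-2\lambda F(p)\le\sqrt k\,F(p).$$
Therefore
$$1\le\frac{\sqrt k+2\lambda}{\psi(0)}\,R(a,b)\le T_k\,R(a,b).$$

**Part (ii).** On a clique face, $E-E_\star$ is a single nonnegative factor in at most $k$ variables. Apply (i) to each link of the chain from Theorem 4.2.

**Part (iii).** Let $j=\lfloor k/2\rfloor$. On $2j$ binary variables, take the single factor $E(x)=\mathbf 1\{\sum_ix_i=j\}$. Here $B=E_\star=0$ and $\omega\le k$. Every walk from the all-zero to the all-one assignment has a point of energy $1$. On the segment between them,
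$$F=\binom{2j}{j}\bigl(t(1-t)\bigr)^j\le\binom{2j}{j}4^{-j}\le\frac1{\sqrt{\pi j}}.$$
The ratio is therefore at least $\sqrt{\pi j}$. ∎

### B.7 Proof of Theorem 4.5

Normalize $E_\star=0$. We use the following facts about a product measure (O'Donnell, 2014, Chapter 8). Every function has an orthogonal decomposition $f=\sum_jf^{(j)}$ by degree, and $E^{(j)}=0$ for $j>k$. If $X^{[i]}$ is $X$ with coordinate $i$ resampled, then
$$\mathcal E(f,h):=\tfrac12\sum_i\mathbb E\bigl[(f(X)-f(X^{[i]}))(h(X)-h(X^{[i]}))\bigr]=\sum_jj\,\mathbb E[fh^{(j)}].$$
In particular $\operatorname{Var}f\le\mathcal E(f,f)$. For $0\le t\le1$, the noise operator $f\mapsto\sum_jt^jf^{(j)}$ preserves nonnegativity and the mean.

Write $g_i(s;p)=F(s,p_{-i})$ for the conditional cost of label $s$. Under the measure $p$,
$$E^{(1)}(x)=\sum_i\bigl(g_i(x_i;p)-F(p)\bigr).\tag{3}$$

#### Pairwise models

**Step 1: critical points.** Suppose the derivative of $F$ along a face $\Phi$ vanishes at $q\in\Phi$, and put $m=F(q)$. We claim that all vertices $x,x'$ of $\Phi$ satisfy
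$$D(x,x')\le\max\{2m,E(x),E(x')\}.\tag{4}$$

Restrict the model to $\Phi$, and first suppose that $q$ is in its relative interior. Under $q$ we have $E=m+E^{(2)}$. Let $t$ exceed the right side of (4). For a component $A$ of the discrete set $\{E<t\}$, put $h_A=(t-E)\mathbf 1_A$. This function equals $(t-E)_+$ on lines that meet $A$, and it vanishes on all other lines. Consequently
$$\mathcal E(h_A,h_A)\le-\mathcal E(h_A,E)=\mathbb E[h_A\,(2m-2E)]<\mathbb E\,h_A^2,$$
where the last step uses $2m<t$ and $E\ge0$.

Suppose there were two components $A$ and $A'$. No line meets both, so $\mathcal E(h_A,h_{A'})=\mathbb E[h_Ah_{A'}]=0$. A nonzero linear combination $h$ of $h_A$ and $h_{A'}$ with mean zero would then satisfy $\mathcal E(h,h)<\operatorname{Var}h$, which is impossible. Thus $\{E<t\}$ is connected, and (4) follows.

If $q$ lies on the boundary of $\Phi$, take interior points $q'\to q$. Apply the preceding argument to the nonnegative pairwise energy $E-E^{(1)}+\|E^{(1)}\|_\infty$, with $E^{(1)}$ computed under $q'$. By (3), this energy converges to $E$ on $\Phi$, and (4) passes to the limit.

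**Step 2: arbitrary paths.** Suppose that $D(a,b)>2R(a,b)$ for some pair, and choose such a pair with $c=R(a,b)$ minimal. Call two assignments of energy at most $c$ *equivalent* if their discrete barrier is at most $2c$. By minimality, vertices in one path component of $\{F<c\}$ are equivalent. After descending by single-variable changes, we may assume that $a$ and $b$ are discrete local minima. They remain inequivalent and joined in $\{F\le c\}$.

Call $q$ *stationary* if each $q_i$ is supported on minimizers of $g_i(\cdot;q)$. For such $q$, let $\Phi_q$ be the face that allows exactly these minimizers. The derivative of $F$ along $\Phi_q$ vanishes at $q$.

A projected gradient step of small fixed size is a continuous map of $\mathcal P$. It fixes the stationary points, including $a$ and $b$, and strictly decreases $F$ elsewhere. Applying it to a path from $a$ to $b$ in $\{F\le c\}$ gives a path in
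$$Y=\{F<c\}\cup\{q\text{ stationary}:F(q)=c\}.$$

We assign an equivalence class to each point of $Y$.

- A point with $F<c$ receives the class of the vertices in its path component of $\{F<c\}$.
- A stationary point $q$ with $F(q)=c$ receives the class of the vertices of $\Phi_q$ with energy at most $c$.

Such vertices exist by rounding. In the second case they are equivalent by (4).

The assigned class is locally constant on $\{F<c\}$. Now let $q$ be stationary with $F(q)=c$. Near $q$, every label excluded from $\Phi_q$ remains strictly more costly than every allowed label of the same variable. A nearby stationary point $q'$ at level $c$ thus has $\Phi_{q'}\subseteq\Phi_q$ and receives the same class.

For a nearby $p$ with $F(p)<c$, move the small mass on excluded labels to allowed ones, one block at a time, and then round inside $\Phi_q$. This never increases $F$, so $p$ also receives the class of $q$.

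The class is therefore locally constant on $Y$, and hence constant along the path. But $a$ and $b$ receive their own, distinct, classes. This contradiction proves $D\le2R$.

For $E=\mathbf 1\{x_1\ne x_2\}$ on two binary variables, $D(00,11)=1$ and the diagonal path has $F\le1/2$. So the constant $2$ is attained.

#### General order

Under the product measure $p$, define
$$V_if(x)=\sum_sp_i(s)\bigl(f(x)-f(s,x_{-i})\bigr)_+^2,\qquad Vf=\sum_iV_if.$$
By symmetry, $\mathbb E\,Vf=\mathcal E(f,f)$.

**Lemma B.2.** *Every $f:\mathcal X\to[0,1]$ satisfies $\operatorname{Var}f\le\mathbb E\sqrt{Vf}$.*

*Proof.* Put $\chi(t)=t(1-t)$. Since $\operatorname{Var}f=\chi(\mathbb Ef)-\mathbb E\chi(f)$, it suffices to prove
$$\chi(\mathbb Ef)\le\mathbb E\sqrt{\chi(f)^2+Vf}.$$
For $n=1$ we have $Vf\le f^2$. With $y=1-f$,
$$\chi(f)+\sqrt{\chi(f)^2+Vf}\le(1-y)\bigl(y+\sqrt{1+y^2}\bigr)\le(1-y)(1+y+y^2)\le1.$$
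Hence $\sqrt{\chi(f)^2+Vf}\ge\chi(f)+Vf$, and the right side has mean $\chi(\mathbb Ef)$.

For $n>1$, use the induction (2) with $r_i=\sqrt{V_if}$ and $\chi$ in place of $\Psi$. It applies because $\sqrt{V_nf}$ is convex in $f$, which gives $\sqrt{V_n\bar f}\le\bar r_n$. ∎

We may assume $D(a,b)>2R(a,b)$ and rescale so that $D(a,b)=1$. Let $A$ be the component of $a$ in $\{E<1\}$. Put
$$h=\min\{1,(2E-1)_+\},$$
and let $f=h$ on $A$ and $f=1$ elsewhere. Then $f(a)=0$ and $f(b)=1$. An optimal continuous path therefore contains a point $p$ with $\mathbb E_pf=1/2$. We work under $p$ and put $m=F(p)\le R(a,b)$.

The event $\{E>1/2\}$ has probability at most $2m$. Outside it, $f\in\{0,1\}$ and $Vh=0$. On lines that meet $A$ we have $f=h$, and on all other lines $f$ is constant, so $Vf\le Vh$. Lemma B.2 and the Cauchy–Schwarz inequality give
$$\frac14-\frac m2\le\operatorname{Var}f\le\sqrt{2m\,\mathcal E(h,h)}.\tag{5}$$

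The polynomial $P(t)=\sum_jt^j\,\mathbb E[hE^{(j)}]$ has degree at most $k$ and takes values in $[0,m]$ on $[0,1]$. Markov's inequality states that $\max_{[0,1]}|Q'|\le2k^2\max_{[0,1]}|Q|$ for every polynomial $Q$ of degree at most $k$. Applied to $P-m/2$, it gives
$$\mathcal E(h,E)=P'(1)\le k^2m.$$
Since $h$ is a nondecreasing $2$-Lipschitz function of $E$, we have $\mathcal E(h,h)\le2\mathcal E(h,E)\le2k^2m$. Substituting into (5) gives $1/4-m/2\le2km$, that is,
$$1\le(8k+2)\,m\le(8k+2)\,R(a,b).$$
This completes the proof. ∎

## C Limitations

One case is not sharp. When heights are measured from $E_\star$, the order is $k\ge3$ and the clique number is unrestricted, we place the worst ratio only between $\sqrt{\pi\lfloor k/2\rfloor}$ and $8k+2$.

The results concern the heights of paths. They give no polynomial bound on the length of the discrete walk or on the time needed to find it, so a continuous solver could still be faster than local search.

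Gradient flow need not find the lowest pass. For an optimizer with finite steps, Corollary 4.6 applies with $c$ equal to the largest loss on a continuous interpolation of the iterates.
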